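# THE LIMIT DISTRIBUTION OF MINIMUM COVARIANCE DETERMINANT DISTANCES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An outlier rule based on the minimum covariance determinant estimator, or on its ridge version, needs the distribution of the distances from the selected subset. We find the limit of this distribution when the dimension is proportional to the sample size $n$. The data follow an uncontaminated, well-conditioned independent components model whose components satisfy a logarithmic Sobolev inequality. The ridge parameter is fixed. It may be zero if the components have a bounded density and the ratio of dimension to subset size stays below one. For any subset that minimizes the log-determinant up to $o_p(\sqrt n)$, the empirical distribution of the standardized, leverage-corrected distances converges. The limit is never normal. It is given by a one-dimensional diffusion whose drift solves a variational problem of Parisi type, and it depends on only three scalars. When the components have the normal fourth moment, we obtain a data-driven cutoff with asymptotically exact type-I error. For normal data and the exact minimizer, we also obtain the limiting power against a single local outlier.

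**Key words and phrases:** High dimension, minimum covariance determinant estimator, outlier detection, Parisi formula, random matrices, robust distances.

## 1. Introduction

A distance-based outlier rule consists of a resistant fit and a cutoff. The fit is usually computed from a subset chosen because it looks unusually concentrated. A valid cutoff has to account for that choice.

Let $\boldsymbol x_1,\ldots,\boldsymbol x_n\in\mathbb R^p$, and let $\mathcal H$ be the family of subsets of $\{1,\ldots,n\}$ of size $h$, where $n/2<h<n$. For $H\in\mathcal H$, write $\bar{\boldsymbol x}_H$ and $S_H$ for the mean and covariance matrix (with divisor $h$) of the observations in $H$. Put $S_H(\lambda)=S_H+\lambda I_p$ and

$$d_k^2(H)=(\boldsymbol x_k-\bar{\boldsymbol x}_H)^\top S_H(\lambda)^{-1}(\boldsymbol x_k-\bar{\boldsymbol x}_H).\tag{1.1}$$

Minimizing $\det S_H(\lambda)$ over $\mathcal H$ gives the minimum covariance determinant (MCD) estimator of Rousseeuw (1985) when $\lambda=0$. When $\lambda>0$, it gives the minimum ridge covariance determinant (RICD) estimator of Li, Jin and Wu (2024), a close relative of the regularized estimator of Boudt et al. (2020). We ask for the distribution of (1.1) at the minimizing subset.

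For fixed $p$ and normal data, the consistency results of Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2012) lead to a scaled chi-square limit. This limit is inaccurate unless $n/p$ is large. Hardin and Rocke (2005) therefore proposed an $F$ approximation, and Cerioli, Riani and Atkinson (2009) and Cerioli (2010) developed further corrections. Finite-sample calibration remains under study (Cerioli, Perrotta and Torti (2026)). For large $p$, Ro et al. (2015) use a normal cutoff for a diagonal version of (1.1). Li, Jin and Wu (2024) treat the full distance with $p$ proportional to $n$. Their cutoff comes from a central limit theorem for a sample that has not been selected, and they expect it to remain roughly valid after selection. To our knowledge, no limit distribution that includes the effect of selection is known in this regime.

We derive that distribution for both estimators, under the conditions of Section 2.1. Selection changes the location, the spread and the shape of the limit. The covariance matrix, the dimension and the ridge parameter enter through a single number when the fourth moment is that of the normal law. A general fourth moment adds one parameter, and the third moment plays no role. Under our concentration assumption, this also removes the moment matching whose relaxation Li, Jin and Wu (2024) left open.

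The proof views the log-determinant as the energy of a spin glass indexed by subsets. This is suggested by the Gaussian fields that arise from spectra of overlapping submatrices (Borodin (2014); Dumitriu and Paquette (2018)). Optimal energies of Gaussian spin glasses are given by the Parisi formula (Guerra (2003); Talagrand (2006); Panchenko (2014); Auffinger and Chen (2017); Jagannath and Sen (2021)). The optimal value does not determine the distances, which correspond to the *local fields* at the optimum.

For the Sherrington–Kirkpatrick model, the law of these fields was derived nonrigorously by Sommers and Dupont (1984). Auffinger and Jagannath (2019) study local fields at positive temperature in generic Gaussian models. Pei (2026) identifies empirical laws of near-maximizers by perturbing the terminal condition in a comparison bound, a device that we also use. Our energy is not Gaussian, and each distance depends on all the data. We therefore perturb only a fraction $\eta$ of the distances. At inverse temperature $\beta$, the quadratic remainder in Guerra's interpolation absorbs this perturbation at a cost of order $\beta\eta^2$. Working at positive temperature costs a further $\beta^{-2}$. With $\beta=\eta^{-2/3}$, both costs are $o(\eta)$, which is enough to identify the law.

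Section 2 gives the assumptions, the limit law and its consequences for testing. Section 3 works out two special cases, and Section 4 concludes. The Appendix contains the proofs.

## 2. Methods and Properties

### 2.1. Model assumptions

Let $\boldsymbol x_i=\boldsymbol\mu+T_p\boldsymbol z_i$, where $T_p$ is an invertible $p\times p$ matrix and $Z=(\boldsymbol z_1,\ldots,\boldsymbol z_n)$ has independent and identically distributed entries. Put $\Sigma_p=T_pT_p^\top$.

**Condition A1.** As $n\to\infty$, $h/n\to a\in[1/2,1)$ and $y_n=p/h\to y\in(0,\infty)$.

**Condition A2.** The spectral norms $\|\Sigma_p\|$ and $\|\Sigma_p^{-1}\|$ are bounded, and the empirical spectral distribution of $\Sigma_p$ converges to $F$.

**Condition A3.** The entries of $Z$ have a fixed law with mean zero and variance one that satisfies a logarithmic Sobolev inequality.

**Condition A4.** The parameter $\lambda\ge0$ is fixed. If $\lambda=0$, then $y<1$ and the entries of $Z$ have a bounded density.

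Condition A3 covers normal and uniform components, and finite normal location mixtures. Write $\kappa_4=\mathrm Ez_{11}^4-3$. Two-point laws violate Condition A3, so $\kappa_4>-2$.

Let $\theta\in(0,1)$ be the unique solution of the first equation below, and define $\kappa$ and $s_n>0$ by the other two:

$$1-\theta=y\int\frac{\theta s}{\lambda+\theta s}\,dF(s),\qquad \kappa=y\int\Big(\frac{\theta s}{\lambda+\theta s}\Big)^2dF(s),\qquad s_n^2=\frac{2h\kappa}{\theta^2(1-\kappa)}.\tag{2.1}$$

Then $0<\kappa\le1-\theta<1$. Put $\Lambda=\lambda(T_p^\top T_p)^{-1}$ and $\bar M=(\Lambda+\theta I_p)^{-1}$.

**Condition A5.** The limit $\omega=\lim\kappa_4s_n^{-2}\sum_j\bar M_{jj}^2$ exists.

Condition A5 is automatic if $\kappa_4=0$ or $\lambda=0$. Since $2s_n^{-2}\operatorname{tr}\bar M^2\to1-\kappa$ and $\kappa_4>-2$, we have $\omega>-(1-\kappa)$.

### 2.2. The standardized distances

For $H\in\mathcal H$, let $m_j=p^{-1}\operatorname{tr}S_H(\lambda)^{-j}$. We use the same centering and scaling statistics as Li, Jin and Wu (2024), which go back to Chen et al. (2011):

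$$\Theta_1=\frac{1-\lambda m_1}{1-y_n(1-\lambda m_1)},\qquad \Theta_2=\frac{1-\lambda m_1}{\{1-y_n(1-\lambda m_1)\}^3}-\frac{\lambda(m_1-\lambda m_2)}{\{1-y_n(1-\lambda m_1)\}^4}.$$

Define

$$\tilde d_k^2=\begin{cases}d_k^2/(1-d_k^2/h),&k\in H,\\ d_k^2,&k\notin H,\end{cases}\qquad\quad U_k(H)=\frac{\tilde d_k^2-p\Theta_1}{(2p\Theta_2)^{1/2}}.\tag{2.2}$$

The leverage correction inside $H$ is necessary. The average of $d_k^2$ over $H$ is exactly $p\Theta_1/(1+y_n\Theta_1)$, which is smaller than $p\Theta_1$ by an amount of order $p$. Applied to the whole sample, this identity shows that Theorem 3 of Li, Jin and Wu (2024) also needs the correction. We do not use that theorem.

**Definition 1.** A random subset $\hat H\in\mathcal H$ is a *near-minimizer* if

$$\log\det S_{\hat H}(\lambda)\le\min_{H\in\mathcal H}\log\det S_H(\lambda)+o_p(\sqrt n).$$

The *exact minimizer* $H^*$ is chosen uniformly among the subsets attaining the minimum.

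### 2.3. The limit law

Put

$$t_0=1-\kappa+\omega,\qquad t_1=1+\omega,\qquad w(t)=\frac{(1-\kappa)(t_1-t)}{\kappa(t-\omega)}\quad(t_0\le t\le t_1).$$

Let $\mathcal M$ be the set of nondecreasing, right-continuous, integrable functions $\gamma$ on $[0,t_1)$ that vanish on $[0,t_0)$. For $\gamma\in\mathcal M$, let $\Psi_\gamma$ be the weak solution of

$$\partial_t\Psi+\tfrac12\partial_{xx}\Psi=\tfrac12\gamma(t)\,\partial_x\Psi\,(1-\partial_x\Psi),\qquad\Psi(t_1,x)=x_+=\max(x,0),\tag{2.3}$$

and define

$$\mathcal P(\gamma,b)=\Psi_\gamma(0,b)-ab+\frac a2\int_{t_0}^{t_1}w(t)\gamma(t)\,dt.\tag{2.4}$$

This is a zero-temperature Parisi functional. It is convex in $(\gamma,b)$, by the representation (A.1) in the Appendix.

Take a minimizer $(\gamma,b)$ over $\mathcal M\times\mathbb R$ and a standard Brownian motion $W$, and solve

$$dX_t=\gamma(t)\{\partial_x\Psi_\gamma(t,X_t)-\tfrac12\}\,dt+dW_t,\qquad X_0=b.\tag{2.5}$$

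Let $\mu_+=\mathrm E(X_{t_1}\mid X_{t_1}>0)$, and let $G=G_{a,\kappa,\omega}$ be the distribution function of

$$U=\mu_+-X_{t_1}.$$

**Proposition 1.** *Let $a\in[1/2,1)$, $\kappa\in(0,1)$ and $\omega>-(1-\kappa)$. Then $\mathcal P$ attains its minimum, and every minimizer has the following properties.*

*(a) $\Pr(X_{t_1}>0)=a$, and $U$ has a density bounded by $(2\pi t_0)^{-1/2}$.*

*(b) $\|\gamma\|_1=\int\gamma>0$, and $U$ is not normally distributed.*

*(c) If $\omega=0$, then $U\ge-W_1+\kappa^{-1}(1-\kappa)\|\gamma\|_1$ almost surely.*

The event $X_{t_1}>0$ represents membership of the selected subset. The drift in (2.5) pushes the path away from the boundary between membership and exclusion.

### 2.4. Asymptotic properties

**Theorem 1.** *Assume Conditions A1–A5, and let $\hat H$ be a near-minimizer. Then*

$$\sup_{x\in\mathbb R}\Big|\frac1n\sum_{k=1}^n\mathrm I\{U_k(\hat H)\le x\}-G_{a,\kappa,\omega}(x)\Big|\xrightarrow{\ p\ }0.$$

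*The set $\{k:U_k(\hat H)\le\mu_+\}$ differs from $\hat H$ in $o_p(n)$ elements. For the exact minimizer and each fixed $k$, $U_k(H^*)\xrightarrow{D}U$.*

It follows that the law in Theorem 1 does not depend on which minimizer of (2.4) is used.

### 2.5. A calibrated procedure

Suppose that $\kappa_4=0$, so that $\omega=0$. The only unknown parameter is then $\kappa$.

**Algorithm 1.** Outlier identification at level $\alpha$.

*Step 1.* Given a near-minimizer $\hat H$, compute $\Theta_1$, $\Theta_2$ and $U_1,\ldots,U_n$.

*Step 2.* Set $\hat\kappa=y_n\Theta_2/\{(1+y_n\Theta_1)^2+y_n\Theta_2\}$ and $\hat G=G_{h/n,\hat\kappa,0}$.

*Step 3.* Flag observation $k$ if $\hat G(U_k)>1-\alpha$.

Let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$.

**Theorem 2.** *Assume Conditions A1–A4 and $\kappa_4=0$. Let $\hat H$ be a near-minimizer and $\alpha\in(0,1)$.*

*(a) The proportion of observations flagged by Algorithm 1 converges in probability to $\alpha$.*

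*(b) The proportion of observations with $d_k^2(\hat H)>p\Theta_1+z_\alpha(2p\Theta_2)^{1/2}$ converges in probability to $\min\{1-a,\,1-G(z_\alpha)\}$. This limit is strictly larger than $\alpha$ for every $\alpha<1-a$.*

The rule in (b) is the cutoff used by Li, Jin and Wu (2024) before reweighting.

We next consider one outlier at the scale where the power is nontrivial. The model includes a radial outlier and a Gaussian random shift of squared length of order $\sqrt n$.

**Theorem 3.** *Assume Conditions A1, A2 and A4, with normal data. Replace $\boldsymbol x_1$ by an independent $N_p(\boldsymbol\mu,\Sigma_p+\Delta_p)$ vector, where $\Delta_p$ is nonnegative definite, $\|\Delta_p\|=O(n^{-1/2})$ and*

$$s_n^{-1}\operatorname{tr}\{\Delta_p(\lambda I_p+\theta\Sigma_p)^{-1}\}\to\delta.$$

*Then $U_1(H^*)\xrightarrow{D}U^{(\delta)}=\mu_+-X^{(\delta)}_{t_1}$, where $X^{(\delta)}$ has the drift in (2.5) and starts at $b-\delta$. The probability that Algorithm 1, applied to $H^*$, flags $\boldsymbol x_1$ converges to $\Pr\{G(U^{(\delta)})>1-\alpha\}$.*

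## 3. Special Cases

### 3.1. The classical MCD

For $\lambda=0$, we have $\theta=1-y$, $\kappa=y$ and $\omega=\kappa_4(1-y)/2$. The statistic (2.2) becomes

$$U_k=\frac{\tilde d_k^2-p/(1-y_n)}{\{2p/(1-y_n)^3\}^{1/2}}.$$

For normal data its limit is $G_{a,y,0}$. This answers, in the proportional regime, the question studied by Hardin and Rocke (2005).

### 3.2. The effect of the ridge

Suppose that $\kappa_4=0$. By Theorem 1, the standardized RICD distances have the same limit as standardized MCD distances of standard normal data in dimension $\lfloor\kappa h\rfloor$, with the same $n$ and $h$. Thus $\kappa h$ is an effective dimension, and it is smaller than $h$ even when $p>n$.

If $\Sigma_p=I_p$, then $\theta^2+(\lambda+y-1)\theta=\lambda$ and $\kappa=(1-\theta)^2/y$. For example, $p=n$, $a=1/2$ and $\lambda=1$ give $\kappa=3-2\sqrt2\approx0.17$.

## 4. Conclusion

Under Conditions A1–A5, we have determined the null distribution of MCD and RICD distances in the proportional regime, including the effect of selecting the subset. The result gives an asymptotically exact cutoff when $\kappa_4=0$, and the local power of that cutoff for normal data.

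The theorems concern the estimators as defined, and approximations within the tolerance of Definition 1. We do not claim that concentration steps, or any other fast algorithm, reach this tolerance. We have not treated reweighting, a data-driven $\lambda$, or a positive fraction of outliers, and we have not assessed finite-sample accuracy.

## Appendix

We first state the published results that we use (Lemmas A.1–A.3) and our own lemmas (A.4–A.10). The proofs follow.

We take $\boldsymbol\mu=0$ and write $\sigma_k=\mathrm I(k\in H)$. Lipschitz constants of functions of $Z$ refer to the Frobenius norm, on both sides for matrix-valued functions. The constants $C,c>0$ do not depend on $n$, on $H$, or on the parameters $\eta,\beta,\epsilon$ below. Those parameters are held fixed when $n\to\infty$.

**Lemma A.1.** *Assume Conditions A1–A4.*

*(a) (Ledoux (2001, Chapter 5).) An $L$-Lipschitz function $f$ of any number of independent copies of $z_{11}$ satisfies $\Pr(|f-\mathrm Ef|>t)\le2\exp(-ct^2/L^2)$.*

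*(b) (Rudelson and Vershynin (2013); Bhansali, Giraitis and Kokoszka (2007).) Let $M$ be deterministic with $\|M\|\le C$, and put $\chi=n^{-1/2}(\boldsymbol z_1^\top M\boldsymbol z_1-\operatorname{tr}M)$. Then $\Pr(|\chi|>t)\le2\exp\{-c\min(t^2,t\sqrt n)\}$. If $\operatorname{Var}\chi$ converges, then $\chi$ converges in law to the centered normal law with the limiting variance.*

*(c) (Rubio and Mestre (2011).) If $\lambda>0$ and $B$ is deterministic with $\|B\|\le C$, then $n^{-1}\operatorname{tr}B\{(\Lambda+h^{-1}\sum_{i\le h}\boldsymbol z_i\boldsymbol z_i^\top)^{-1}-\bar M\}\to0$ in probability.*

A *control* is a progressively measurable process $u$ with $|u|\le2$. For $\gamma\in\mathcal M$ and a 2-Lipschitz function $f$, put

$$\Psi^f_\gamma(t,x)=\sup_u\mathrm E\Big[f\Big(x+W_{t_1}-W_t+\int_t^{t_1}\gamma\,(u-\tfrac12)\Big)-\frac12\int_t^{t_1}\gamma u^2\Big].\tag{A.1}$$

Directly from the definition,

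$$|\Psi^f_\gamma-\Psi^{f'}_{\gamma'}|\le\|f-f'\|_\infty+7\|\gamma-\gamma'\|_1.\tag{A.2}$$

Write $X^u_t=b+W_t+\int_0^t\gamma(u-\frac12)$, and let $\mathcal J_\gamma(u)$ be the expectation in (A.1) for $f(x)=x_+$ and $(t,x)=(0,b)$. Let $f_\beta(x)=\beta^{-1}\log(1+e^{\beta x})$ and $\mathcal M_\beta=\{\gamma\in\mathcal M:\gamma\le\beta\}$. Define $\mathcal P_\beta$ by (2.4) with $\Psi_\gamma^{f_\beta}$ in place of $\Psi_\gamma$.

**Lemma A.2.** (Auffinger and Chen (2015); Jagannath and Tobasco (2016); Chen, Handschy and Lerman (2018, Section 2).) *Let $f(x)=x_+$ and $\gamma\in\mathcal M$, or $f=f_\beta$ and $\gamma\in\mathcal M_\beta$. Then $\Psi=\Psi_\gamma^f$ is the unique weak solution of (2.3) with terminal value $f$. It is convex in $x$, with $0\le\partial_x\Psi\le1$. On $[0,s]\times\mathbb R$, for each $s<t_1$, its spatial derivatives are bounded and Itô's formula applies. The supremum in (A.1) is attained by the feedback control $u_t=\partial_x\Psi(t,X_t)$, and $du_t=\partial_{xx}\Psi(t,X_t)\,dW_t$.*

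For $0\le q\le1$, define

$$v(q)=\omega+\frac{1-\kappa}{1-\kappa q},\qquad\xi(q)=\int_0^qv.$$

Then $v(0)=t_0$, $v(1)=t_1$ and $w(v(q))=1-q$. The function $v$ is a power series with positive coefficients, and $c\le v'\le C$. Since $a\ge1/2$, the function $\tilde\xi(R)=a\,\xi\{1-(1-R)/(4a)\}$ is also a power series with positive, geometrically decaying coefficients.

**Lemma A.3.** *(a) (Panchenko (2013, Chapter 3; 2014).) Let $\mathcal B_0$ be the centered Gaussian process on $\{0,1\}^n$ with covariance $n\{\tilde\xi(R)-\tilde\xi(0)\}$, where $R=n^{-1}\sum_i(2\sigma_i-1)(2\sigma_i'-1)$. Then*

$$\mathcal F(b):=\lim_n\frac1{\beta n}\mathrm E\log\sum_\sigma\exp\Big[\beta\Big\{\mathcal B_0(\sigma)+b\sum_i(\sigma_i-a)\Big\}\Big]=\inf_\gamma\mathcal P_\beta(\gamma,b),$$

*where the infimum is over those $\gamma\in\mathcal M_\beta$ that vanish below $v\{1-1/(4a)\}$.*

*(b) (Panchenko (2013, Theorem 2.9).) Let $0=q_0<\cdots<q_r=1$. Let $\gamma\in\mathcal M$ equal $\gamma_l$ on $[v(q_l),v(q_{l+1}))$, where $0<\gamma_0<\cdots<\gamma_{r-1}<\beta$. Let $(\pi_\iota)_{\iota\in\mathbb N^r}$ be the Ruelle cascade with parameters $\gamma_l/\beta$. Put $q(\iota,\iota')=q_l$ when the longest common initial segment of $\iota$ and $\iota'$ has length $l$. Take centered Gaussian processes $\tilde g_i$ with covariance $v(q)-t_0$ and $\mathcal Y$ with covariance $h\{qv(q)-\xi(q)\}$, independent of each other and of $\pi$. For 2-Lipschitz functions $f_i$,*

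$$\frac1\beta\mathrm E\log\sum_\iota\pi_\iota e^{\beta\sum_if_i(x_i+\tilde g_i(\iota))}=\sum_i\Psi_\gamma^{f_i}\Big(t_0,x_i+\frac{\|\gamma\|_1}2\Big),\qquad\frac1\beta\mathrm E\log\sum_\iota\pi_\iota e^{\beta\mathcal Y(\iota)}=\frac h2\int(1-w)\gamma.$$

The cited results use spins $\pm1$, and the translation is as follows. Part (a) is the Parisi formula with external field $b/2$. Let $\Phi(R,x)$ be the usual Parisi solution with terminal value $\beta^{-1}\log(2\cosh\beta x)$. Put $t=v\{1-(1-R)/(4a)\}$ and

$$\Psi(t,x)=\frac x2+\Phi\Big(R,\frac x2\Big)-\frac18\int_t^{t_1}\gamma.$$

Then $dt=4\tilde\xi''(R)\,dR$, and $\Psi$ solves (2.3) with terminal value $f_\beta$. The usual correction term is $-\frac18\int R\gamma\,dt$, and $1-R=4aw(t)$, which gives $\mathcal P_\beta$. The same substitution, with a linear change of time, gives Lemma A.2. In part (b), the cascade recursion equals (A.1) by the Cole–Hopf transformation on each interval where $\gamma$ is constant.

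**Lemma A.4.** *Fix $\gamma\in\mathcal M$ and $b$, and let $X$ solve (2.5).*

*(a) For $t_0\le t\le t_1$, $X_t$ has a density bounded by $(2\pi t_0)^{-1/2}$. The same holds for the optimal path for $f_\beta$ when $\gamma\in\mathcal M_\beta$.*

*(b) If $\mathcal J_\gamma(u^j)\to\Psi_\gamma(0,b)$, then $X^{u^j}_{t_1}\to X_{t_1}$ in $L^1$. From time $t_0$ on, the controls may use any information independent of the later increments of $W$.*

*(c) $\mathcal P_\beta(\gamma\wedge\beta,b)\le\mathcal P(\gamma,b)+C\beta^{-2}$.*

We turn to the data. For any index set $J$, put

$$Q_J=\Lambda+\frac1h\sum_{i\in J}\boldsymbol z_i\boldsymbol z_i^\top,\qquad Q^c_J=\Lambda+\frac1h\sum_{i\in J}(\boldsymbol z_i-\bar{\boldsymbol z}_J)(\boldsymbol z_i-\bar{\boldsymbol z}_J)^\top.$$

Then $Q_J\succeq Q_J^c$ and $S_H(\lambda)=T_pQ^c_HT_p^\top$. For a constant $K$, let $\ell(x)=\log x$ for $x\ge1/K$, extended linearly with slope $K$ below $1/K$. Define $M_J=\ell'(Q_J)$ and $L(J)=\operatorname{tr}\ell(Q_J)$. Always $\|M_J\|\le K$. If $Q_J\succeq I_p/K$, then $M_J=Q_J^{-1}$ and $L(J)=\log\det Q_J$. Conditions A1–A5 are assumed from here on.

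**Lemma A.5.** *There are $K,\eta_0>0$ and $\delta_n\to0$ such that the event $\mathcal E$ on which the following three statements hold satisfies $\Pr(\mathcal E^c)\le Ce^{-cn}$:*

*(i) $\|Z\|\le K\sqrt n$;*

*(ii) $Q_J^c\succeq I_p/K$ whenever $|J|\ge h-2\eta_0n$;*

*(iii) $|1+h^{-1}\operatorname{tr}M_J-1/\theta|\le\delta_n$ whenever $|J|\in\{h-1,h\}$.*

*On the whole space, $M_J$ is $Cn^{-1/2}$-Lipschitz and $L(J)$ is $C$-Lipschitz. For $|J|=h$ and deterministic $B$ with $\|B\|\le C$,*

$$\mathrm E\,|n^{-1}\operatorname{tr}B(M_J-\bar M)|\to0.\tag{A.3}$$

For symmetric matrices $M$ and $M'$, put

$$\mathcal Q_k(M)=-\frac{\boldsymbol z_k^\top M\boldsymbol z_k-\operatorname{tr}M}{s_n},\qquad\mathcal C(M,M')=\frac{2\operatorname{tr}MM'+\kappa_4\sum_jM_{jj}M'_{jj}}{s_n^2}.$$

For deterministic matrices, $\mathcal C(M,M')$ is the covariance of $\mathcal Q_k(M)$ and $\mathcal Q_k(M')$.

Take $\eta\le\eta_0$ with $1/\eta$ an integer. Split $\{1,\ldots,n\}$ into $1/\eta$ blocks whose sizes are within one of $\eta n$, and let $A(k)$ be the block containing $k$. The leave-one-out and leave-block-out fields are

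$$Y_k(H)=\mathcal Q_k(M_{H\setminus k}),\qquad Y_k^\circ(H)=\mathcal Q_k(M_{H\setminus A(k)}).$$

Write $\bar Y(H)=h^{-1}\sum_{k\in H}Y_k(H)$.

**Lemma A.6.** *The vector $(Y_k^\circ(H))_{k\le n}$ is $C$-Lipschitz on $\mathcal E$. With probability tending to one, the following hold for all $H\in\mathcal H$:*

$$\sum_kY_k^2\le Cn,\qquad\sum_k|Y_k^\circ-Y_k|\le C\sqrt\eta\,n,\tag{A.4}$$

$$|\log\det S_H(\lambda)-\log\det\Sigma_p-L(H)|\le C,\qquad\sum_k|\tilde d_k^2-p\Theta_1-s_n(\bar Y-Y_k)|\le Cn.\tag{A.5}$$

*Moreover, $1+y_n\Theta_1\to1/\theta$ and $2p\Theta_2/s_n^2\to1$ in probability, uniformly in $H$.*

The energy to be maximized is

$$\mathcal L(H)=-\frac h{\theta s_n}\{L(H)-\mathrm EL(H)\}.$$

The mean $\mathrm EL(H)$ is the same for all $H\in\mathcal H$. Let $\mathrm E_i$ and $\Pr_i$ denote conditioning on $\boldsymbol z_1,\ldots,\boldsymbol z_i$, and put $\hat M_{i,H}=\mathrm E_{i-1}M_{H\setminus i}$.

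For Theorem 3, we attach a mark $\zeta_k=\mathcal Q_k(\Omega)$ to each observation. Here $\Omega$ is a deterministic symmetric matrix of bounded norm for which $\mathcal C(\Omega,\Omega)$ and $\mathcal C(\Omega,\bar M)$ converge. Note that $\mathcal C(\bar M,\bar M)\to t_0$. Let $(W_{t_0},\zeta)$ be centered normal with these limiting covariances, and independent of the increments of $W$ after $t_0$.

**Lemma A.7.** *We have*

$$\mathrm E\max_H\Big|\mathcal L(H)-\sum_{i\in H}\mathcal Q_i(\hat M_{i,H})\Big|=o(n).\tag{A.6}$$

*Put $q_i(H,H')=|H\cap H'\cap\{1,\ldots,i-1\}|/h$. Then*

$$\mathrm E\max_{i,H,H'}\Big\{|\mathcal C(\hat M_{i,H},\hat M_{i,H'})-v(q_i(H,H'))|+|\mathcal C(\hat M_{i,H}-\bar M,\Omega)|\Big\}\to0.\tag{A.7}$$

**Lemma A.8.** *Let $\langle\cdot\rangle$ be the average under a deterministic probability measure on $\mathcal H$. Let $\chi(H)\in\mathbb R^3$ have coordinates $\mathcal Q_1(M^{(j)}(H))$, for deterministic symmetric matrices of norm at most $C$. Let $g(H)\in\mathbb R^3$ be a centered Gaussian process whose covariances all differ from those of $\chi$ by at most $\Delta$. Let each $f_H$ belong to a fixed finite family of $C^2$ functions with first and second derivatives bounded by $C$. For fixed $\beta\ge1$,*

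$$\big|\mathrm E\log\langle e^{\beta f_H(\chi(H))}\rangle-\mathrm E\log\langle e^{\beta f_H(g(H))}\rangle\big|\le C\beta^2\Delta+o(1),$$

*uniformly over the measure and the matrices.*

Now let $(\gamma,b)$ minimize $\mathcal P$, with value $\mathcal P^*$. Let $\psi(\sigma,x,\zeta)$ be $C^2$ in $(x,\zeta)$ and bounded by one together with its first and second derivatives. For $0\le\epsilon<1$ and a block $A$, define

$$D_A=\max_H\Big\{\mathcal L(H)+\epsilon\sum_{k\in A}\psi(\sigma_k,Y_k^\circ(H),\zeta_k)\Big\}-\max_H\mathcal L(H).$$

Put $x_\beta=b-\|\gamma\wedge\beta\|_1/2$ and

$$f_{\beta,\epsilon}(x)=\frac1\beta\log\sum_{\sigma=0,1}e^{\beta\{\sigma x+\epsilon\psi(\sigma,x-x_\beta,\zeta)\}},\qquad\mathcal V_\beta(\epsilon)=\mathrm E\,\Psi^{f_{\beta,\epsilon}}_{\gamma\wedge\beta}(t_0,b+W_{t_0}).$$

For $\beta=\infty$, the logarithmic sum is replaced by a maximum over $\sigma$. The next lemma is the main estimate.

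**Lemma A.9.** *For $1\le\beta<\infty$,*

$$\limsup_n n^{-1}\mathrm ED_A\le\eta\{\mathcal V_\beta(\epsilon)-\mathcal V_\beta(0)\}+C(\beta\eta^2+\beta^{-2}).$$

**Lemma A.10.** *For a near-minimizer $\hat H$, the empirical law of $(\mathrm I(k\in\hat H),Y_k(\hat H),\zeta_k)_{k\le n}$ converges weakly, in probability, to the law of $(\mathrm I(X_{t_1}>0),X_{t_1}-x_\infty,\zeta)$.*

**Proof of Lemma A.4.** (a) The drift is nondecreasing in $x$. Hence, given the increments of $W$ after $t_0$, the map $X_{t_0}\mapsto X_t$ preserves order and does not decrease distances. Since $X_{t_0}\sim N(b,t_0)$, an interval of length $l$ has probability at most $l(2\pi t_0)^{-1/2}$.

(b) Apply Itô's formula on $[t_0,s]$ and let $s\uparrow t_1$. This gives

$$\Psi_\gamma(0,b)-\mathcal J_\gamma(u)=\frac12\mathrm E\int\gamma(t)\{u_t-\partial_x\Psi_\gamma(t,X_t^u)\}^2dt.$$

On $[t_0,s]$, the function $\gamma$ is bounded and $\partial_x\Psi_\gamma$ is Lipschitz in $x$. The Cauchy–Schwarz and Gronwall inequalities give $\mathrm E|X_s^{u^j}-X_s|\to0$. After time $s$, the difference changes by at most $3\int_s^{t_1}\gamma$. Let $s\uparrow t_1$.

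(c) Let $\Psi_\gamma^{[s]}$ be the value (A.1) for $f(x)=x_+$ with horizon $s$ in place of $t_1$. Extending a control by the constant $\mathrm I(X_s^u>0)$ does not lower its payoff. Therefore

$$b_+\le\Psi_\gamma^{[s]}(0,b)\le\Psi_\gamma(0,b).\tag{A.8}$$

Let $s=t_1\wedge\inf\{t:\gamma(t)>\beta\}$, so that $s\ge t_0$. Because $f_\beta''=\beta f_\beta'(1-f_\beta')$, we have $\Psi^{f_\beta}_{\gamma\wedge\beta}(s,\cdot)=f_\beta$. Let $u'$ and $X'$ be the optimal control and path for this problem. Using $f_\beta(x)\le x_++\beta^{-1}e^{-\beta|x|}$ and part (a),

$$\Psi^{f_\beta}_{\gamma\wedge\beta}(0,b)=\mathrm E\Big[f_\beta(X_s')-\frac12\int_0^s\gamma u'^2\Big]\le\Psi_\gamma^{[s]}(0,b)+C\beta^{-2}.$$

Now use (A.8) and $\int w(\gamma\wedge\beta)\le\int w\gamma$. ∎

**Proof of Proposition 1.** *Existence.* The set $\mathcal M_\beta$ is compact in $L^1$, the functional $\mathcal P$ is continuous, and $\mathcal P(\gamma,b)\ge b_+-ab$. So $\mathcal P$ has a minimizer on $\mathcal M_\beta\times\mathbb R$.

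Let $(\gamma,b)$ be a minimizer on this set or on $\mathcal M\times\mathbb R$. For $r>1$, the function $\gamma^r(t)=r^{-1}\gamma(t/r^2)$ is admissible. Brownian scaling gives $\Psi_{\gamma^r}(0,rb)=r\Psi_\gamma^{[t_1/r^2]}(0,b)$. With $w=0$ beyond $t_1$, (A.8) yields

$$\mathcal P(\gamma,b)\le\mathcal P(\gamma^r,rb)\le r\Big\{\Psi_\gamma(0,b)-ab+\frac a2\int w(r^2t)\gamma(t)\,dt\Big\}.$$

The two ends agree at $r=1$. Differentiating there gives

$$\mathcal P(\gamma,b)\ge-a\int tw'(t)\gamma(t)\,dt\ge c\|\gamma\|_1.\tag{A.9}$$

The minimizers on $\mathcal M_\beta\times\mathbb R$ therefore have $\|\gamma\|_1$ and $|b|$ bounded as $\beta\to\infty$. By (A.2), their values decrease to $\inf\mathcal P$. By Helly's theorem and Fatou's lemma, a subsequence converges to some $(\gamma,b)\in\mathcal M\times\mathbb R$, with convergence in $L^1[0,s]$ for every $s<t_1$. By (A.8),

$$\inf\mathcal P\ge\Psi_\gamma^{[s]}(0,b)-ab+\frac a2\int_{t_0}^sw\gamma.$$

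The right side tends to $\mathcal P(\gamma,b)$ as $s\uparrow t_1$, so the minimum is attained.

(a) Fix a minimizer and let $u_t=\partial_x\Psi_\gamma(t,X_t)$. Optimality in $b$ gives $u_0=a$. The convex functions $\Psi_\gamma(t,\cdot)$ converge to $x_+$ as $t\uparrow t_1$, and $X_{t_1}\ne0$ almost surely by Lemma A.4(a). Hence the bounded martingale $u$ converges to $\mathrm I(X_{t_1}>0)$. Together with Lemma A.4(a), this proves (a).

(b) Fix $\gamma'\in\mathcal M$, and let $u^s$ be optimal for $\gamma+s\gamma'$. Then $\mathcal J_\gamma(u^s)\ge\Psi_\gamma(0,b)-O(s)$, so Lemma A.4(b) applies as $s\downarrow0$. It follows that

$$\begin{aligned}\Psi_{\gamma+s\gamma'}(0,b)-\Psi_\gamma(0,b)&\le\mathcal J_{\gamma+s\gamma'}(u^s)-\mathcal J_\gamma(u^s)\\&=s\,\mathrm E\int\gamma'\big\{\mathrm I(X_{t_1}>0)(u_t^s-\tfrac12)-\tfrac12(u_t^s)^2\big\}dt+o(s).\end{aligned}$$

Replace the indicator by its conditional expectation $u_t$. The expression in braces is then at most $-u_t(1-u_t)/2$. Minimality gives

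$$\int\gamma'(t)\{aw(t)-\mathrm Eu_t(1-u_t)\}\,dt\ge0\qquad(\gamma'\in\mathcal M).\tag{A.10}$$

If $\gamma=0$, then $X=b+W$ and $\mathrm Eu_t(1-u_t)\ge c(t_1-t)^{1/2}$ on $[t_0,t_1)$. Since $w(t)\le C(t_1-t)$, taking $\gamma'=\mathrm I_{[s,t_1)}$ with $s$ near $t_1$ contradicts (A.10). So $\|\gamma\|_1>0$.

For $t\ge t_0$, we have $\mathrm E(u_tW_t)=\mathrm E\int_0^t\partial_{xx}\Psi_\gamma\ge\mathrm E(u_{t_0}W_{t_0})$. The last term is positive, because $u_{t_0}$ is a nonconstant nondecreasing function of $W_{t_0}$. Thus

$$\operatorname{Cov}(X_{t_1},W_{t_1})=t_1+\int\gamma(t)\,\mathrm E(u_tW_t)\,dt>t_1.$$

The difference $X_{t_1}-W_{t_1}$ is bounded. If $X_{t_1}$ were normal, a comparison of tails would force its variance to be $t_1$, contradicting the Cauchy–Schwarz inequality.

(c) Use the optimality of $u$, then (A.10) with $\gamma'=\gamma$:

$$a\mu_+=\Psi_\gamma(0,b)+\frac12\int\gamma\,\mathrm Eu_t^2\ge\mathcal P(\gamma,b)+ab+\frac a2\|\gamma\|_1-a\int w\gamma.$$

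Also $X_{t_1}\le b+W_{t_1}+\|\gamma\|_1/2$. By (A.9), $U\ge-W_{t_1}+\int(-tw'-w)\gamma$. When $\omega=0$, we have $-tw'-w=(1-\kappa)/\kappa$. ∎

**Proof of Lemma A.5.** Statement (i) is the standard norm bound for matrices with sub-Gaussian entries. If $\lambda>0$, (ii) follows from $Q_J^c\succeq\Lambda$.

Let $\lambda=0$, and take $2\eta_0<a(1-y)$. Suppose that $\|Z\|\le C\sqrt n$ and that $Q_J^c$ has an eigenvalue below $\varepsilon^2$. Then $|Z_J^\top\boldsymbol e-r\boldsymbol1|\le C\varepsilon\sqrt n$ for some $(\boldsymbol e,r)$ in a fixed $\varepsilon$-net of $\{|\boldsymbol e|=1,|r|\le C\}$ of size at most $(C/\varepsilon)^{p+1}$. The coordinates of $Z_J^\top\boldsymbol e$ are independent, with densities bounded by $C$ (Rudelson and Vershynin (2015)). Each such event therefore has probability at most $(C\varepsilon)^{|J|}$. The union over $J$ and the net has probability at most $C^n\varepsilon^{h-2\eta_0n-p-1}$, which is exponentially small for small $\varepsilon$.

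Write $Q_J=BB^\top$ with $B=(\Lambda^{1/2},h^{-1/2}Z_J)$. The functions $\ell(s^2)$ and $\ell'(s^2)$ are Lipschitz in $s$. A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Apply this to the symmetric matrix with off-diagonal blocks $B$ and $B^\top$. It shows that $M_J$ and $\ell(Q_J)$ are $Cn^{-1/2}$-Lipschitz, so $L(J)$ is $C$-Lipschitz. Deleting columns amounts to setting them to zero, so

$$\|M_J-M_{J\setminus A}\|_F\le Cn^{-1/2}\|Z_A\|_F.\tag{A.11}$$

For $\lambda>0$, (A.3) follows from Lemma A.1(c) and boundedness. For $\lambda=0$, apply that lemma with $\Lambda=\lambda'I_p$ and let $\lambda'\downarrow0$. Under (ii), the two inverses differ in norm by at most $K^2\lambda'$.

Finally, $h^{-1}\operatorname{tr}\bar M\to1/\theta-1$ by (2.1), and $h^{-1}\operatorname{tr}M_J$ is $C/n$-Lipschitz. Statement (iii) follows from (A.3), (A.11), Lemma A.1(a) and a union bound, provided $\delta_n\to0$ slowly. ∎

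**Proof of Lemma A.6.** We use the following principle. Suppose that $\Pr(\mathcal E')\to1$, and that at most $4^n$ functions $f_j$ are $L$-Lipschitz on $\mathcal E'$ and satisfy $\mathrm E|f_j|\mathrm I_{\mathcal E'}\le m$. Then, with probability tending to one,

$$\max_j|f_j|\le4m+CL\sqrt n.\tag{A.12}$$

Indeed, extend $|f_j|$ to an $L$-Lipschitz function on the whole space. Its median is at most $4m$ for large $n$. Apply Lemma A.1(a) and a union bound.

*Proof of (A.4).* Fix $H$, and put $P=h^{-1}Z^\top M_HZ$ and $D=\operatorname{diag}(\sigma_k)$. Let $P_0$ be the diagonal part of $P$, let $P_1$ be its block-diagonal part, and let $P_2=P_1-P_0$. Let $\Gamma$ be block diagonal with blocks $h^{-1}Z_A^\top M_{H\setminus A}Z_A$. Let $\Gamma_0$ be diagonal with entries $h^{-1}\boldsymbol z_k^\top M_{H\setminus k}\boldsymbol z_k$.

On $\mathcal E$, all these matrices have bounded norm. The resolvent identity gives $\Gamma=P_1+\Gamma DP_1$. Hence $(I-DP_1)^{-1}=I+D\Gamma$ and $\Gamma=P_1(I-DP_1)^{-1}$, and likewise for $P_0$ and $\Gamma_0$. Since $P$ is $Cn^{-1/2}$-Lipschitz on $\mathcal E$, so are $P_0,P_1,P_2,\Gamma$ and $\Gamma_0$. Each $\operatorname{tr}M_J$ is $C$-Lipschitz. Thus the vectors $(Y_k)$ and $(Y_k^\circ)$ are $C$-Lipschitz on $\mathcal E$. Because $\mathrm EY_k^2\le C$, (A.12) applied to the Euclidean norm gives the first bound.

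The event $\mathcal E$ is invariant under permutations of the observations. So, for $k\ne l$, the value of $\mathrm EP_{kl}^2\mathrm I_{\mathcal E}$ depends only on $(\sigma_k,\sigma_l)$. Each class contains at least $cn^2$ pairs, and $\|P\|_F^2\le Cn$ on $\mathcal E$. Therefore $\mathrm EP_{kl}^2\mathrm I_{\mathcal E}\le C/n$ and $\mathrm E\|P_2\|_F^2\mathrm I_{\mathcal E}\le C\eta n$. By (A.12), the event

$$\mathcal E'=\mathcal E\cap\{\max_H\|P_2\|_F\le C\sqrt{\eta n}\}$$

has probability tending to one.

With the diagonal matrix $N=I+D\Gamma_0$, the identities above give

$$\Gamma-\Gamma_0=(I+\Gamma D)P_2N=NP_2N+(I+\Gamma D)P_2NDP_2N.$$

The matrix $NP_2N$ has zero diagonal. For a diagonal matrix $S$ of signs,

$$\operatorname{tr}S(\Gamma-\Gamma_0)=\operatorname{tr}\{S(I+\Gamma D)P_2NDP_2N\}.$$

Changing one factor at a time always leaves a factor $P_2$. By the Cauchy–Schwarz inequality, this trace is $C\sqrt\eta$-Lipschitz on $\mathcal E'$.

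On $\mathcal E$, the matrix $M_{H\setminus A(k)}-M_{H\setminus k}$ has rank at most $2\eta n$ and is $Cn^{-1/2}$-Lipschitz. Its trace is therefore also $C\sqrt\eta$-Lipschitz. Consequently, $\sum_kS_{kk}(Y_k^\circ-Y_k)$ is $C\sqrt{\eta n}$-Lipschitz on $\mathcal E'$. By (A.11),

$$\mathrm E(Y_k^\circ-Y_k)^2\le Cn^{-1}\mathrm E\|M_{H\setminus A(k)}-M_{H\setminus k}\|_F^2\le C\eta.$$

Applying (A.12) over all pairs $(H,S)$ gives the second bound.

*Proof of (A.5).* Work on $\mathcal E$, where $|\bar{\boldsymbol z}_H|\le C$. Since $Q_H=Q_H^c+\bar{\boldsymbol z}_H\bar{\boldsymbol z}_H^\top$, the first bound follows from the rank-one determinant formula. Also $(Q_H^c)^{-1}=M_H+\boldsymbol e\boldsymbol e^\top$ with $|\boldsymbol e|\le C$. Together with $\|Z\|\le K\sqrt n$, this gives

$$\sum_k|d_k^2-\boldsymbol z_k^\top M_H\boldsymbol z_k|\le Cn.$$

Put $\phi(x)=x/(1-x/h)$ and $e_k=\boldsymbol z_k^\top M_{H\setminus k}\boldsymbol z_k\le Cn$. For $k\in H$, the Sherman–Morrison formula gives $e_k=\phi(\boldsymbol z_k^\top M_H\boldsymbol z_k)$. The same formula, applied to

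$$Q_H^c=Q_{H\setminus k}^c+(h-1)^{-1}(\boldsymbol z_k-\bar{\boldsymbol z}_H)(\boldsymbol z_k-\bar{\boldsymbol z}_H)^\top,$$

gives $d_k^2\le(1-c)h$. So $\phi$ is $C$-Lipschitz on the relevant range, and $\sum_k|\tilde d_k^2-e_k|\le Cn$.

We have $e_k=\operatorname{tr}M_H-s_nY_k+O(1)$. By (A.4), the empirical variance of the $e_k$ over $H$ is $O(n)$. Let $\bar e$ be their mean over $H$. Since $|(\phi^{-1})''|\le2/h$ on $[0,\infty)$,

$$p(1-\lambda m_1)=\frac1h\sum_{k\in H}d_k^2=\phi^{-1}(\bar e)+O(1).$$

Applying $\phi$ gives $p\Theta_1=\bar e+O(1)$, and (A.5) follows.

*Limits of $\Theta_1$ and $\Theta_2$.* These are immediate for $\lambda=0$. For $\lambda>0$, we have $\lambda^jm_j=p^{-1}\operatorname{tr}(M_H\Lambda)^j+O(1/n)$, and the trace term is $C/n$-Lipschitz. By Lemma A.1(a), it suffices to treat one fixed $H$.

By (A.3), $1-\lambda m_1\to(1-\theta)/y$. The function $\lambda m_1$ is concave in $\lambda$, so its derivative $m_1-\lambda m_2$ converges to $\theta'/y$, where $\theta'=d\theta/d\lambda$. Differentiating (2.1) gives $\lambda\theta'=\theta(1-\theta-\kappa)/(1-\kappa)$. Substitution yields $y_n\Theta_1\to1/\theta-1$ and $y_n\Theta_2\to\kappa/\{\theta^2(1-\kappa)\}$. ∎

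**Proof of Lemma A.7.** We use the martingale decomposition of Bai and Silverstein (2004), uniformly in $H$. For $i\in H$, put $J=H\setminus i$ and $\tau_J=h^{-1}\operatorname{tr}M_J$. Define $r_i=r_i(H)$ by

$$-\frac h{\theta s_n}\{L(H)-L(J)-\log(1+\tau_J)\}=Y_i(H)+r_i.$$

Neither $L(J)$ nor $\tau_J$ depends on $\boldsymbol z_i$. Therefore

$$\mathcal L(H)=\sum_{i\in H}\{\mathcal Q_i(\hat M_{i,H})+\tilde r_i\},\qquad\tilde r_i=(\mathrm E_i-\mathrm E_{i-1})r_i.$$

Since $0\le L(H)-L(J)\le K|\boldsymbol z_i|^2/h$, we always have $|r_i|\le C\sqrt n(1+|\boldsymbol z_i|^2/n)$.

Let $\mathcal E_J$ be the event that $Q_J\succeq I_p/K$ and $|1+\tau_J-1/\theta|\le\delta_n$. It contains $\mathcal E$ and does not depend on $\boldsymbol z_i$. On $\mathcal E_J$, we have $L(H)-L(J)=\log(1+\tau_J-s_nY_i/h)$, so

$$|r_i|\le C|Y_i|\min(1,\delta_n+|Y_i|/\sqrt n).$$

Let $I_i$ be the indicator of $\Pr_{i-1}(\mathcal E^c)\le n^{-2}$. When $I_i=1$, we have $|\mathrm E_ir_i\mathrm I_{\mathcal E_J^c}|\le Cn^{-3/2}(1+|\boldsymbol z_i|^2/n)$. Lemma A.1(b) and Jensen's inequality now give, for each fixed $t>0$,

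$$\mathrm E_{i-1}\exp(tI_i|\tilde r_i|)\le1+o(1),$$

with a deterministic error that is uniform in $i$ and $H$. Iterating the conditional expectations and summing over $H$ gives

$$\mathrm E\max_H\sum_{i\in H}I_i|\tilde r_i|\le\{n\log2+o(n)\}/t.$$

Moreover, $\Pr(I_i=0)\le Cn^2e^{-cn}$, so the remaining terms are negligible by the crude bound on $r_i$. As $t$ is arbitrary, (A.6) follows.

For (A.7), inequality (A.11) lets us replace $\hat M_{i,H}$ by $\mathrm E_{i-1}M_H$ with error $O(n^{-1/2})$. Both covariances are then $C/n$-Lipschitz on the whole space. By Lemma A.1(a), their maximal deviation from their means, over the at most $n4^n$ indices, has expectation $O(n^{-1/2})$. The mean of the second tends to zero by (A.3).

The mean of the first is $\mathrm E\mathcal C(M,M')$, where $M=M_J$ and $M'=M_{J'}$. Here $J$ and $J'$ are $h$-subsets of an enlarged sample with $|J\cap J'|=qh$ and $q=q_i(H,H')$. With probability tending to one,

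$$M-\bar M=\bar M\Big(\theta I_p-h^{-1}\sum_{j\in J}\boldsymbol z_j\boldsymbol z_j^\top\Big)M.$$

Multiply on the right by $M'$ and take traces. Remove $\boldsymbol z_j$ from $M$ and $M'$ by the Sherman–Morrison formula, and apply Lemma A.1(b). Uniformly in $j\in J$,

$$\frac{\boldsymbol z_j^\top MM'\bar M\boldsymbol z_j}h=\theta\,\frac{\operatorname{tr}MM'\bar M}h-\mathrm I(j\in J')\,\theta^2\,\frac{\operatorname{tr}MM'}h\,\frac{\operatorname{tr}M'\bar M}h+o_p(1).$$

By (A.3), $h^{-1}\operatorname{tr}M'\bar M\to\kappa/\theta^2$. Hence $(1-\kappa q)h^{-1}\operatorname{tr}MM'\to\kappa/\theta^2$ in probability, and in mean by boundedness. This holds for every sequence of values of $q$.

Finally, $\operatorname{Var}M_{jj}\le C/n$ by Lemma A.1(a). Taking $B$ in (A.3) to be a diagonal matrix of signs gives $\sum_j|\mathrm EM_{jj}-\bar M_{jj}|=o(n)$. Thus $\mathrm E\sum_jM_{jj}M'_{jj}=\sum_j\bar M_{jj}^2+o(n)$, and $\mathrm E\mathcal C(M,M')=v(q)+o(1)$ uniformly. ∎

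**Proof of Lemma A.8.** First suppose that $g$ has exactly the covariance of $\chi$. Let $V$ be either $\beta f_H(\chi(H))$ or $\beta f_H(g(H))$, and let $V_N$ be its truncation to $[-N,N]$. By Lemma A.1(b), $\sup_H\mathrm Ee^{4|V|}$ is bounded for large $n$. Jensen's inequality gives

$$|\log\langle e^V\rangle-\log\langle e^{V_N}\rangle|\le\langle|e^V-e^{V_N}|\rangle\,\langle e^{-V}+e^{-V_N}\rangle.$$

For fixed $\beta$, the expectation of the right side is $O(e^{-N})$.

On $[e^{-N},e^N]$, approximate the logarithm uniformly by a polynomial. It remains to compare $\mathrm E\prod_{l\le r}e^{V_N(H_l)}$ for the two processes, for fixed $r$ and arbitrary $H_1,\ldots,H_r$. From any sequence of such choices, pass to a subsequence along which the covariance matrix converges. A linear combination of the coordinates is a quadratic form with bounded matrix. Lemma A.1(b) and the Cramér–Wold device show that the two expectations have the same limit. This gives the uniform $o(1)$.

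For general $g$, interpolate between the two Gaussian processes and integrate by parts. The absolute values of the second derivatives of $\log\langle e^{\beta f_H}\rangle$, with respect to all coordinates of the process, sum to at most $C\beta^2$. The resulting error is at most $C\beta^2\Delta$. ∎

**Proof of Lemma A.9.** By exchangeability, we may suppose that $A$ consists of the last indices.

*Step 1: replacement by Gaussian fields.* Put

$$V_i(H)=\sigma_i\mathcal Q_i(\hat M_{i,H})+\epsilon\,\mathrm I(i\in A)\,\psi(\sigma_i,Y_i^\circ(H),\zeta_i).$$

By (A.6), the first maximum in $D_A$ has expectation $\mathrm E\max_H\sum_iV_i(H)+o(n)$. Each $V_i$ is a function of at most three quadratic forms in $\boldsymbol z_i$, whose matrices depend only on $\boldsymbol z_1,\ldots,\boldsymbol z_{i-1}$.

Let $\rho(H,H')=|(H\cap H')\setminus A|/h$. Introduce the following centered Gaussian objects, independent of each other and of the data:

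- for $i\notin A$, a process $g_i(H)$ with covariance $v(q_i(H,H'))$;
- for $k\in A$, a process $g_k(H)$ with covariance $v(\rho(H,H'))-t_0$;
- for every $i$, a copy $(g_i^0,\zeta_i')$ of $(W_{t_0},\zeta)$.

The processes exist because $v$ has positive coefficients. Put $\phi_k(\sigma,x)=\sigma x+\epsilon\psi(\sigma,x,\zeta_k')$ and

$$\mathcal B(H)=\sum_{i\notin A}\sigma_ig_i(H),\qquad\mathcal K(H)=\mathcal B(H)+\sum_{k\in A}\phi_k(\sigma_k,g_k^0+g_k(H)).$$

The covariance of $\mathcal B$ is $\sum_{0\le j<h\rho}v(j/h)=h\xi(\rho)+O(1)$.

Following Lindeberg's method, replace $V_n,V_{n-1},\ldots,V_1$, in this order, by the corresponding terms of $\mathcal K$. When $V_i$ is replaced, all other terms are independent of $\boldsymbol z_i$. Conditionally on them and on the earlier observations, Lemma A.8 applies.

For $i\notin A$, the expected covariance error is $o(1)$ by (A.7). For $i\in A$, the matrix

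$$M_{H\setminus A}-\hat M_{i,H}=\mathrm E_{i-1}(M_{H\setminus A}-M_{H\setminus i})$$

has nuclear norm at most $Cn\{\eta+\Pr_{i-1}(\mathcal E^c)\}$. Also $|q_i-\rho|\le C\eta$. So the expected covariance error is at most $C\eta+o(1)$. Summing over $i$ gives

$$\Big|\frac1\beta\mathrm E\log\sum_He^{\beta\sum_iV_i(H)}-\frac1\beta\mathrm E\log\sum_He^{\beta\mathcal K(H)}\Big|\le C\beta\eta^2n+o(n).\tag{A.13}$$

*Step 2: the unperturbed maximum.* We show that

$$\liminf_nn^{-1}\mathrm E\max_H\mathcal L(H)\ge\mathcal P^*.\tag{A.14}$$

Step 1 with $A$ empty has error $o(n)$ for every $\beta$. Hence $\mathrm E\max\mathcal L=\mathrm E\max\mathcal B+o(n)$ in that case. On $\mathcal H$, the covariances of $\mathcal B$ and $\mathcal B_0$ differ by a constant plus $o(n)$. By Gaussian interpolation, their expected maxima differ by $o(n)$.

The function $\mathcal F$ of Lemma A.3(a) is convex. Each $\mathcal P_\beta(\gamma',\cdot)$ has second derivative at most $(2\pi t_0)^{-1/2}$, since (2.3) is the heat equation on $[0,t_0)$. So $\mathcal F$ is also semiconcave, and hence differentiable. Because $f_\beta(x)\ge x_+$, we have $\mathcal F(b')\ge\max(\mathcal P^*,b_+'-ab')$. Thus $\mathcal F$ has a minimizer $b'$, at which its derivative vanishes.

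Fix $\varepsilon>0$ and write $\bar\sigma=n^{-1}\sum_i\sigma_i$. For small $r>0$, we have $\mathcal F(b'\pm r)-r\varepsilon<\mathcal F(b')$. By Chernoff's bound and Gaussian concentration, configurations with $|\bar\sigma-a|>\varepsilon$ contribute negligibly to the sum defining $\mathcal F(b')$. Hence

$$\liminf_nn^{-1}\mathrm E\max_{|\bar\sigma-a|\le\varepsilon}\mathcal B_0(\sigma)\ge\mathcal P^*-|b'|\varepsilon-\beta^{-1}\log2.$$

Each such configuration can be moved into $\mathcal H$ by changing at most $2\varepsilon n$ coordinates. The resulting increments of $\mathcal B_0$ have variance at most $C\varepsilon n$, so their expected maximum is at most $C\sqrt\varepsilon\,n$. Letting $\varepsilon\to0$ and then $\beta\to\infty$ proves (A.14).

*Step 3: the perturbed maximum.* Return to the block $A$. Take a step function $\gamma'$ as in Lemma A.3(b), with its cascade and fields independent of everything else. For $0\le s\le1$, put

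$$\begin{aligned}\mathcal K_s(H,\iota)={}&\sqrt s\,\{\mathcal B(H)+\mathcal Y(\iota)\}+\sqrt{1-s}\sum_{i\notin A}\sigma_i\{g_i^0+\tilde g_i(\iota)\}\\&+\sum_{k\in A}\phi_k\big(\sigma_k,\;g_k^0+\sqrt s\,g_k(H)+\sqrt{1-s}\,\tilde g_k(\iota)\big),\end{aligned}$$

and let $\varphi(s)=\beta^{-1}\mathrm E\log\sum_{H,\iota}\pi_\iota e^{\beta\mathcal K_s(H,\iota)}$.

Let $\langle\cdot\rangle$ average over two independent draws $(H^1,\iota^1)$ and $(H^2,\iota^2)$ from the corresponding Gibbs measure. Write $\rho_{jl}=\rho(H^j,H^l)$ and $q_{12}=q(\iota^1,\iota^2)$. Let $\phi'_{k,j}$ and $\phi''_{k,j}$ be the $x$-derivatives of $\phi_k$ at draw $j$. Put

$$\mathcal R(\rho,q)=\xi(\rho)-\xi(q)-v(q)(\rho-q).$$

Gaussian integration by parts gives

$$\begin{aligned}\varphi'(s)={}&\frac{\beta h}2\mathrm E\big\langle\mathcal R(\rho_{11},1)-\mathcal R(\rho_{12},q_{12})\big\rangle+O(\beta)\\&+\frac12\sum_{k\in A}\mathrm E\Big\langle\{v(\rho_{11})-v(1)\}\{\phi''_{k,1}+\beta(\phi'_{k,1})^2\}-\beta\{v(\rho_{12})-v(q_{12})\}\phi'_{k,1}\phi'_{k,2}\Big\rangle.\end{aligned}$$

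We have $c(\rho-q)^2\le\mathcal R(\rho,q)\le C(\rho-q)^2$ and $0\le1-\rho_{11}\le C\eta$. The derivatives of $\phi_k$ are bounded by two. Therefore

$$\varphi'(s)\le\beta n\,\mathrm E\big\langle C\eta^2+C\eta|\rho_{12}-q_{12}|-c(\rho_{12}-q_{12})^2\big\rangle+O(\beta)\le C\beta\eta^2n+O(\beta).\tag{A.15}$$

By Lemma A.3(b),

$$\varphi(1)=\frac1\beta\mathrm E\log\sum_He^{\beta\mathcal K(H)}+\frac h2\int(1-w)\gamma'.$$

To bound $\varphi(0)$, put $x'=b-\|\gamma'\|_1/2$. Add the term $x'(\sum_i\sigma_i-h)$, which vanishes on $\mathcal H$, and enlarge the sum to all $\sigma\in\{0,1\}^n$. The sum factorizes over $i$. Conditionally on the pairs $(g_i^0,\zeta_i')$, Lemma A.3(b) applies and gives

$$\varphi(0)\le-hx'+(n-|A|)\,\Psi_{\gamma'}^{f_\beta}(0,b)+|A|\,\mathrm E\Psi_{\gamma'}^{f}(t_0,b+W_{t_0}),$$

where $f$ is $f_{\beta,\epsilon}$ with $x'$ in place of $x_\beta$. Note that $-hx'-\frac h2\int(1-w)\gamma'=-hb+\frac h2\int w\gamma'$.

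Combine these formulas with (A.15), and let $\gamma'\to\gamma\wedge\beta$ in $L^1$, using (A.2). We obtain

$$\frac1{\beta n}\mathrm E\log\sum_He^{\beta\mathcal K(H)}\le\mathcal P_\beta(\gamma\wedge\beta,b)+\eta\{\mathcal V_\beta(\epsilon)-\mathcal V_\beta(0)\}+C\beta\eta^2+o(1).$$

By Lemma A.4(c), the first term on the right is at most $\mathcal P^*+C\beta^{-2}$. A maximum is at most the corresponding logarithmic sum. The lemma now follows from (A.13) and (A.14). ∎

**Proof of Lemma A.10.** By (A.5), $\mathcal L(\hat H)\ge\max_H\mathcal L(H)-o_p(n)$. With $\sigma_k=\mathrm I(k\in\hat H)$, each block therefore satisfies

$$\epsilon\sum_{k\in A}\psi(\sigma_k,Y_k^\circ(\hat H),\zeta_k)\le D_A+o_p(n).$$

The vector $(\zeta_k)$ is $C$-Lipschitz on $\mathcal E$, because $Z^\top\Omega Z$ is $C\sqrt n$-Lipschitz there. By Lemmas A.5 and A.6, $D_A$ is then $C\sqrt n$-Lipschitz on $\mathcal E$. Also $|D_A|\le n$. Lipschitz extension and Lemma A.1(a) give $D_A=\mathrm ED_A+o_p(n)$.

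Sum over the $1/\eta$ blocks, apply Lemma A.9 with $\beta=\eta^{-2/3}$, and use (A.4):

$$\frac\epsilon n\sum_k\psi(\sigma_k,Y_k(\hat H),\zeta_k)\le\mathcal V_\beta(\epsilon)-\mathcal V_\beta(0)+C\eta^{1/3}+o_p(1).$$

The left side does not depend on $\eta$. By (A.2), $\mathcal V_\beta\to\mathcal V_\infty$ as $\eta\to0$. Hence

$$\frac1n\sum_k\psi(\sigma_k,Y_k(\hat H),\zeta_k)\le\frac{\mathcal V_\infty(\epsilon)-\mathcal V_\infty(0)}\epsilon+o_p(1).\tag{A.16}$$

Choose a control $u^\epsilon$, allowed to depend on $(W_{t_0},\zeta)$, whose payoff is within $\epsilon^2$ of $\mathcal V_\infty(\epsilon)$. Write $X^\epsilon$ for its terminal position. Since $|f_{\infty,\epsilon}(x)-x_+|\le\epsilon$, we have $\mathcal J_\gamma(u^\epsilon)\ge\Psi_\gamma(0,b)-3\epsilon$. By Lemma A.4(b), $X^\epsilon\to X_{t_1}$ in $L^1$ as $\epsilon\to0$. Furthermore,

$$\mathcal V_\infty(\epsilon)-\mathcal V_\infty(0)\le\mathrm E\{f_{\infty,\epsilon}(X^\epsilon)-X_+^\epsilon\}+\epsilon^2.$$

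For $|x|>2\epsilon$, the difference $f_{\infty,\epsilon}(x)-x_+$ equals $\epsilon\psi(\mathrm I(x>0),x-x_\infty,\zeta)$. The variable $X_{t_1}$ has no atom at zero. So the upper limit of the quotient in (A.16) is at most

$$\mathrm E\,\psi(\mathrm I(X_{t_1}>0),X_{t_1}-x_\infty,\zeta).$$

The same argument applies to $-\psi$. These test functions determine weak convergence. ∎

**Proof of Theorem 1.** The first bound in (A.4) gives uniform integrability. Lemma A.10 therefore implies $\bar Y(\hat H)\to\mu_+-x_\infty$ in probability. By Lemma A.6,

$$\frac1n\sum_k\big|U_k(\hat H)-\{\bar Y(\hat H)-Y_k(\hat H)\}\big|\xrightarrow{\ p\ }0.$$

Hence, weakly in probability,

$$\text{the empirical law of }\big(\mathrm I(k\in\hat H),U_k(\hat H),\zeta_k\big)_{k\le n}\ \longrightarrow\ \text{the law of }\big(\mathrm I(U<\mu_+),U,\zeta\big).\tag{A.17}$$

Take $\Omega=0$. Since $G$ is continuous, the first two assertions follow. For $H^*$, the triples in (A.17) are exchangeable in $k$. Taking expectations shows that each triple converges in distribution to the right side of (A.17). ∎

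**Proof of Theorem 2.** (a) Lemma A.6 gives $\hat\kappa\to\kappa$ in probability. We claim that $G_{a,\kappa,0}$ is continuous in $(a,\kappa)$ in the supremum norm.

Let $(a_j,\kappa_j)\to(a,\kappa)$ in $[1/2,1)\times(0,1)$. By Section 3.1, every such pair arises from the MCD of standard normal data. By Theorem 1, we can choose increasing $n_j$, together with $h_j$ and $p_j$, with two properties. First, $h_j/n_j-a_j\to0$ and $p_j/h_j-\kappa_j\to0$. Second, the empirical distribution function is within $1/j$ of $G_{a_j,\kappa_j,0}$ with probability at least $1-1/j$. Theorem 1 also applies along this sequence, with limit $G_{a,\kappa,0}$. This proves the claim.

Thus $\|\hat G-G\|_\infty\to0$ in probability. Since $G(U)$ is uniform, (a) follows from Theorem 1.

(b) For $k\in\hat H$, we have $\tilde d_k^2\ge d_k^2+d_k^4/h$. With probability tending to one, every such observation that exceeds the cutoff has $U_k\ge c\sqrt n$. By Theorem 1, there are $o_p(n)$ of them. For $k\notin\hat H$, exceeding the cutoff means $U_k>z_\alpha$. By (A.17), the limiting proportion is

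$$\Pr\{U>\max(\mu_+,z_\alpha)\}=\min\{1-a,\,1-G(z_\alpha)\}.$$

Proposition 1(b) and (c) give $1-G(z_\alpha)>\alpha$. ∎

**Proof of Theorem 3.** Put $B=T_p^{-1}\Delta_pT_p^{-\top}$ and $\Omega=-s_nB/2$. Then $\|\Omega\|\le C$. Since $\bar M=T_p^\top(\lambda I_p+\theta\Sigma_p)^{-1}T_p$, we have $\mathcal C(\Omega,\bar M)\to-\delta$. Pass to a subsequence along which $\mathcal C(\Omega,\Omega)=\frac12\operatorname{tr}B^2$ converges.

Under the null model, the log-likelihood ratio of the alternative is

$$\tfrac12\boldsymbol z_1^\top\{I_p-(I_p+B)^{-1}\}\boldsymbol z_1-\tfrac12\log\det(I_p+B)=\zeta_1-\tfrac12\operatorname{Var}\zeta+o_p(1).$$

By the proof of Theorem 1, $(U_1(H^*),\zeta_1)\xrightarrow{D}(U,\zeta)$ under the null model. The alternatives are therefore contiguous. By Le Cam's third lemma, the limit under the alternative is the law of $U$ after tilting by $\exp(\zeta-\frac12\operatorname{Var}\zeta)$.

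This tilt shifts $W_{t_0}$ by $-\delta$ and leaves the later increments unchanged. The drift vanishes before $t_0$, so the tilted law is that of $U^{(\delta)}$, whichever subsequence was taken.

By contiguity, $\|\hat G-G\|_\infty\to0$ in probability under the alternative as well. The law of $U^{(\delta)}$ is absolutely continuous with respect to that of $U$, so $G(U^{(\delta)})$ has no atom at $1-\alpha$. The formula for the power follows. ∎

## References

Auffinger, A. and Chen, W.-K. (2015). The Parisi formula has a unique minimizer. *Communications in Mathematical Physics* **335**, 1429–1444.

Auffinger, A. and Chen, W.-K. (2017). Parisi formula for the ground state energy in the mixed $p$-spin model. *The Annals of Probability* **45**, 4617–4631.

Auffinger, A. and Jagannath, A. (2019). Thouless–Anderson–Palmer equations for generic $p$-spin glasses. *The Annals of Probability* **47**, 2230–2256.

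Bai, Z. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *The Annals of Probability* **32**, 553–605.

Bhansali, R. J., Giraitis, L. and Kokoszka, P. S. (2007). Convergence of quadratic forms with nonvanishing diagonal. *Statistics & Probability Letters* **77**, 726–734.

Borodin, A. (2014). CLT for spectra of submatrices of Wigner random matrices. *Moscow Mathematical Journal* **14**, 29–38.

Boudt, K., Rousseeuw, P. J., Vanduffel, S. and Verdonck, T. (2020). The minimum regularized covariance determinant estimator. *Statistics and Computing* **30**, 113–128.

Butler, R. W., Davies, P. L. and Jhun, M. (1993). Asymptotics for the minimum covariance determinant estimator. *The Annals of Statistics* **21**, 1385–1400.

Cator, E. and Lopuhaä, H. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli* **18**, 520–551.

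Cerioli, A. (2010). Multivariate outlier detection with high-breakdown estimators. *Journal of the American Statistical Association* **105**, 147–156.

Cerioli, A., Perrotta, D. and Torti, F. (2026). Calibration of robust covariance estimation under heavy tails. arXiv:2610.34622.

Cerioli, A., Riani, M. and Atkinson, A. C. (2009). Controlling the size of multivariate outlier tests with the MCD estimator of scatter. *Statistics and Computing* **19**, 341–353.

Chen, L., Paul, D., Prentice, R. L. and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *Journal of the American Statistical Association* **106**, 1345–1360.

Chen, W.-K., Handschy, M. and Lerman, G. (2018). On the energy landscape of the mixed even $p$-spin model. *Probability Theory and Related Fields* **171**, 53–95.

Dumitriu, I. and Paquette, E. (2018). Spectra of overlapping Wishart matrices and the Gaussian free field. *Random Matrices: Theory and Applications* **7**, 1850003.

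Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics* **233**, 1–12.

Hardin, J. and Rocke, D. M. (2005). The distribution of robust distances. *Journal of Computational and Graphical Statistics* **14**, 928–946.

Jagannath, A. and Sen, S. (2021). On the unbalanced cut problem and the generalized Sherrington–Kirkpatrick model. *Annales de l'Institut Henri Poincaré D* **8**, 35–88.

Jagannath, A. and Tobasco, I. (2016). A dynamic programming approach to the Parisi functional. *Proceedings of the American Mathematical Society* **144**, 3135–3150.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence.

Li, C., Jin, B. and Wu, Y. (2024). Outlier detection via a minimum ridge covariance determinant estimator. *Statistica Sinica* **34**, 1923–1950.

Panchenko, D. (2013). *The Sherrington–Kirkpatrick Model*. Springer, New York.

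Panchenko, D. (2014). The Parisi formula for mixed $p$-spin models. *The Annals of Probability* **42**, 946–958.

Pei, Y. R. (2026). TAP states at upper deviations of the free energy: Existence, localization and marginal stability in Ising spin glasses. arXiv:2610.06490.

Ro, K., Zou, C., Wang, Z. and Yin, G. (2015). Outlier detection for high-dimensional data. *Biometrika* **102**, 589–599.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, Vol. B, 283–297. Reidel, Dordrecht.

Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. *Statistics & Probability Letters* **81**, 592–602.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* **2015**, 9594–9617.

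Sommers, H.-J. and Dupont, W. (1984). Distribution of frozen fields in the mean-field theory of spin glasses. *Journal of Physics C* **17**, 5785–5793.

Talagrand, M. (2006). The Parisi formula. *Annals of Mathematics* **163**, 221–263.
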